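\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathsf{RR}}
\newcommand{\RRsc}{\mathsf{RR}\text{-}\mathsf{sc}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\eu}{\mathrm{e}}

\title{An Elementary Proof of High Probability Guarantees\\ for Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yu and Li that random reshuffling ($\RR$) reaches an $\varepsilon$-stationary point of a smooth nonconvex finite sum within $\tilde{\mathcal O}(\max\{\sqrt n\varepsilon^{-3},n\varepsilon^{-2}\})$ gradient evaluations with high probability. Their proof relies on an intrinsic-dimension matrix Bernstein inequality and on a comparison with independent sampling. We give a short, self-contained proof that uses neither. It rests on two facts about a reshuffled list of centered vectors: the next vector points, on average, against the current partial sum, and the sum of the squared lengths does not depend on the order. Together they reduce the required concentration to Markov's inequality for \emph{one scalar product of random factors}. We recover the theorem under the same assumption, for the same step size, and with smaller constants. The same two lemmas also yield the last-iterate guarantee for the stopping criterion of Yu and Li.
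\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
whose components are smooth and may be nonconvex.

\medskip\noindent\textbf{Assumption.} Our only hypothesis is that of Yu and Li \cite{YL}.

\begin{assumption}\label{ass}
Each $f_i$ has an $\sL$-Lipschitz gradient, where $\sL>0$, and a finite lower bound $\bar f_i$.
\end{assumption}

As in \cite{YL}, fix a lower bound $\bar f$ of $f$, and put $\sA=2\sL$ and $\sB=\frac{\sA}{n}\sum_{i}(\bar f-\bar f_i)$. We measure progress by
\[
\Phi(x):=f(x)-\bar f+\sB/\sA=\frac1n\sum_{i=1}^n\bigl(f_i(x)-\bar f_i\bigr)\ge0 .
\]
By smoothness, $\bar f_i\le f_i(x-\nabla f_i(x)/\sL)\le f_i(x)-\|\nabla f_i(x)\|^2/(2\sL)$. Summing over $i$ gives the known variance bound \cite{KR}
\begin{equation}\label{eq:variance}
\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sum_{i=1}^n\|\nabla f_i(x)\|^2\le n\sA\,\Phi(x).
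\end{equation}

\noindent\textbf{The random reshuffling method.} Let $x_0$ and deterministic step sizes $\alpha_t>0$ be given. In epoch $t=0,1,\ldots$, $\RR$ draws a uniform permutation $\pi_t=(\pi_t^1,\ldots,\pi_t^n)$ of $\{1,\ldots,n\}$, independently of the past, and computes
\begin{equation}\label{eq:RR}
x_t^0=x_t,\qquad x_t^i=x_t^{i-1}-\alpha_t\nabla f_{\pi_t^i}(x_t^{i-1})\quad(1\le i\le n),\qquad x_{t+1}=x_t^n .
\end{equation}
The bounds of \cite{YL} are stated in terms of $\sF:=3\Phi(x_0)$. If $\sF=0$, then every $\nabla f_i(x_0)$ vanishes by \eqref{eq:variance} and there is nothing to prove, so we take $\sF>0$. Throughout, $\delta\in(0,1)$ is the failure probability.

\medskip\noindent\textbf{Motivations.} The in-expectation analysis of $\RR$ needs only the second moment of a sum sampled without replacement. The high probability analysis in \cite{YL} needs much more. It embeds the gradient errors in symmetric matrices and computes their spectra and intrinsic dimension. It then passes to independent samples by Hoeffding's comparison principle \cite{Hoeffding,GN}, and invokes the proof of the intrinsic-dimension matrix Bernstein inequality \cite{Tropp}, which in turn rests on Lieb's concavity theorem. Our aim is to remove all of these steps without importing another concentration theorem in their place.

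\subsection{Our Results}

\noindent\textbf{High probability complexity guarantee.} Theorem~\ref{thm:main} contains the main theorem of Yu and Li \cite[Theorem 3.3]{YL}, with their constants $45$ and $35$ lowered to $5$ and $4$. It also allows their factor $\log(8nT/\delta)$ to be replaced, in both the step size and the rate, by $\log(\eu T/\delta)$.

\medskip\noindent\textbf{Stopping criterion and last-iterate guarantee.} Theorem~\ref{thm:last} recovers \cite[Theorems 4.3 and 4.5]{YL} for the same stopping test and step sizes, with the constant $\sqrt{28/9}$ lowered to $3/2$.

\medskip
Both results follow from two lemmas. Lemma~\ref{lem:conc}, where the main simplification lies, bounds all partial sums of a reshuffled list at once using scalar inequalities. Lemma~\ref{lem:descent} is a descent inequality that holds for every permutation. Since we work with $\Phi$, they combine into a single geometric recursion, and no preliminary bound on the function values is needed for the main theorem.

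\subsection{Prior Arts}

\noindent\textbf{Complexity guarantees in expectation.} The complexity $\mathcal O(\max\{\sqrt n\varepsilon^{-3},n\varepsilon^{-2}\})$ in expectation is due to \cite{MKR,Nguyen}. We take from these works the treatment of an epoch as an inexact gradient step, and Lemma~\ref{lem:descent} is a variant of their descent estimates. Measuring an ordering by its largest centered partial sum is also an established idea; see \cite{GraB,Unified}.

\medskip\noindent\textbf{High probability guarantees.} The closest work is \cite{YL}, to which the theorems, the step sizes and the stopping rule studied here are due. The recent survey \cite{Survey} refers to it for the nonconvex high probability result, and the framework of \cite{Unified} handles $\RR$ by quoting its concentration inequality. We know of no simpler proof in the literature. The earlier analysis \cite{AYS} uses a vector Hoeffding--Serfling inequality. Bounds of that type scale with $\sqrt n\max_i\|u_i\|$ for a list $u_1,\ldots,u_n$, whereas \eqref{eq:variance} controls only $\sum_i\|u_i\|^2$, so they can lose a factor of order $\sqrt n$ here.

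\medskip\noindent\textbf{Concentration through supermartingales.} The devices in Lemma~\ref{lem:conc} have precedents. Products of the form $\prod_j(1+y_j)$ are the capital processes of betting arguments, which \cite{WR} applies to scalar sampling without replacement. Bounding them through $\log(1+y)\ge y-y^2$ is familiar from \cite{CMS}, and \cite{RS} develops the passage from pathwise inequalities to tail bounds. Projecting each increment on the current sum is used in \cite[Appendix C]{CM} to reduce vector martingales to scalar ones. Dimension-free supermartingales for the norm appear in \cite{Pinelis}, and a version with observed squared increments appears in \cite{MR}; both concern observations with a constant conditional mean. What we add is the observation that these devices apply directly to reshuffled vectors. The bias has the favorable sign and the squared increments have a deterministic total, so neither has to be estimated.

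\section{Concentration Property for Reshuffled Sums}

We begin with a statement about arbitrary vectors and then specialize it to gradients.

\begin{lemma}[maximal inequality for reshuffled sums]\label{lem:conc}
Let $u_1,\ldots,u_n\in\mathbb R^d$ and $b\ge0$ satisfy $\sum_iu_i=0$ and $\sum_i\|u_i\|^2\le b^2$. Let $\pi$ be a uniform permutation and $S_m=\sum_{i=1}^m u_{\pi^i}$. Then, for every $\ell>0$,
\[
\mathbb P\Bigl[\max_{0\le m\le n}\|S_m\|>2b\ell\Bigr]\le \eu^{1-\ell}.
\]
\end{lemma}

\begin{proof}
The case $b=0$ is trivial, so we rescale to $b=1$. Write $v_m=u_{\pi^m}$ and define
\[
r_m=\sqrt{1+\|S_m\|^2},\qquad
y_m=\frac{\langle S_{m-1},v_m\rangle}{2r_{m-1}},\qquad
W_m=\prod_{j=1}^m(1+y_j).
\]
Note that $|y_m|\le\|v_m\|/2\le1/2$. Given $\pi^1,\ldots,\pi^{m-1}$, the unused vectors sum to $-S_{m-1}$, so $v_m$ has conditional mean $-S_{m-1}/(n-m+1)$. Hence $y_m$ has nonpositive conditional mean, and $(W_m)$ is a positive supermartingale with $W_0=1$.

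For $y\ge-1/2$ we have $y\le\log(1+y)+y^2$, because the right side minus the left side vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Using in turn $(r_m-r_{m-1})^2\ge0$, $r_{m-1}\ge1$, and this inequality, we get
\[
r_m-r_{m-1}\le\frac{r_m^2-r_{m-1}^2}{2r_{m-1}}
\le 2y_m+\frac{\|v_m\|^2}{2}
\le 2\log(1+y_m)+\|v_m\|^2 .
\]
Now $r_0=1$, and $\sum_j\|v_j\|^2\le1$ for every permutation. Summation therefore gives
\begin{equation}\label{eq:pathwise}
\|S_m\|\le r_m\le 2+2\log W_m,\qquad 0\le m\le n .
\end{equation}
Thus $\|S_m\|>2\ell$ forces $W_m>\eu^{\ell-1}$. Freeze $W$ the first time it exceeds $\eu^{\ell-1}$, by replacing all later $y_j$ with $0$. The final value still has mean at most $1$, so by Markov's inequality it exceeds $\eu^{\ell-1}$ with probability at most $\eu^{1-\ell}$.
\end{proof}

The freezing step is the usual proof of Ville's inequality. With $u_i=\nabla f_i(x)-\nabla f(x)$, $b^2=n\sA\Phi(x)$ and $\ell=\log(8/\delta)$, the lemma gives the concentration theorem \cite[Theorem 2.2]{YL} with the same constants, and for all $m$ simultaneously.

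\medskip\noindent\textbf{The noise level of an epoch.} The effect of the ordering in epoch $t$ will be measured by
\begin{equation}\label{eq:rho}
\rho_t:=2\alpha_t\sL\max_{0\le m\le n}\|S_{t,m}\|,\qquad\text{where}\quad
S_{t,m}:=\sum_{i=1}^m\bigl(\nabla f_{\pi_t^i}(x_t)-\nabla f(x_t)\bigr).
\end{equation}

\begin{corollary}[concentration of the noise level]\label{cor:rho}
Let Assumption~\ref{ass} hold. For each $t\ge0$ and $\ell>0$, with probability at least $1-\eu^{1-\ell}$,
\begin{equation}\label{eq:rhobound}
\rho_t^2\le16\alpha_t^2n\sL^2\sA\ell^2\,\Phi(x_t).
\end{equation}
\end{corollary}

\begin{proof}
Condition on $x_t$, which is independent of $\pi_t$. By \eqref{eq:variance}, Lemma~\ref{lem:conc} applies with $b^2=n\sA\Phi(x_t)$.
\end{proof}

\section{High Probability Complexity Guarantee}

Let $g_t:=\frac1n\sum_{i=1}^n\nabla f_{\pi_t^i}(x_t^{i-1})$, so that $x_{t+1}=x_t-\alpha_tng_t$. The next lemma involves no probability.

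\begin{lemma}[pathwise descent property]\label{lem:descent}
Let Assumption~\ref{ass} hold and let $4\alpha_tn\sL\le1$. For every permutation $\pi_t$,
\begin{align}
\|g_t-\nabla f(x_t)\|&\le\tfrac16\|\nabla f(x_t)\|+\tfrac23\rho_t,\label{eq:error}\\
\Phi(x_{t+1})&\le\Phi(x_t)-\frac{\alpha_tn}{3}\bigl(\|\nabla f(x_t)\|^2+\|g_t\|^2-\rho_t^2\bigr).\label{eq:descent}
\end{align}
\end{lemma}

\begin{proof}
Put $a=\|\nabla f(x_t)\|$, $w_i=\nabla f_{\pi_t^i}(x_t^{i-1})-\nabla f_{\pi_t^i}(x_t)$ and $D=\frac1n\sum_i\|w_i\|$, so that $\|g_t-\nabla f(x_t)\|\le D$. For $0\le m<n$, smoothness and \eqref{eq:RR} give
\[
\|w_{m+1}\|\le\sL\|x_t^m-x_t\|
=\alpha_t\sL\Bigl\|m\nabla f(x_t)+S_{t,m}+\sum_{i=1}^mw_i\Bigr\|
\le\frac{ma}{4n}+\frac{\rho_t}{2}+\frac D4 .
\]
Averaging over $m$ yields $D\le a/8+\rho_t/2+D/4$. Hence $D\le a/6+2\rho_t/3$, which proves \eqref{eq:error}. By convexity of the square, we also have $D^2\le(a/3+2\rho_t/3)^2\le a^2/3+2\rho_t^2/3$. With $h=\alpha_tn\le1/(4\sL)$, the smoothness of $f$ now gives
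\begin{align*}
\Phi(x_{t+1})-\Phi(x_t)&\le-h\langle\nabla f(x_t),g_t\rangle+\frac h8\|g_t\|^2\\
&=\frac h2\Bigl(\|g_t-\nabla f(x_t)\|^2-a^2-\frac34\|g_t\|^2\Bigr)
\le\frac h3\bigl(\rho_t^2-a^2-\|g_t\|^2\bigr).\qedhere
\end{align*}
\end{proof}

We can now prove the main theorem. The choice $\ell=\log(8nT/\delta)$ below gives exactly the step size of \cite[Theorem 3.3]{YL}.

\begin{theorem}[high probability ergodic complexity]\label{thm:main}
Let Assumption~\ref{ass} hold, let $T\ge1$ and $\ell\ge\log(\eu T/\delta)$, and run $\RR$ with
\begin{equation}\label{eq:step}
\alpha_t=\alpha:=\min\left\{\frac1{4n\sL},\ \frac1{(32\sL^2\sA\ell^2n^2T)^{1/3}}\right\}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le
\max\left\{\frac{5\sL\sF}{T},\ \frac{4\sL^{2/3}\sA^{1/3}\sF\,\ell^{2/3}}{n^{1/3}T^{2/3}}\right\}.
\end{equation}
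In particular, for $\ell=\log(8nT/\delta)$, the right side is at most $\varepsilon^2$ after
$nT=\tilde{\mathcal O}(\max\{\sqrt n\varepsilon^{-3},n\varepsilon^{-2}\})$
gradient evaluations, where the hidden logarithm is $\log(\sqrt n\varepsilon^{-3}/\delta)$.
\end{theorem}

\begin{proof}
With probability at least $1-T\eu^{1-\ell}\ge1-\delta$, the bound \eqref{eq:rhobound} holds for all $t<T$. On this event, \eqref{eq:step} gives $\alpha n\rho_t^2/3\le\Phi(x_t)/(6T)$. By \eqref{eq:descent}, the quantity
\[
V_t:=\Phi(x_t)+\frac{\alpha n}{3}\sum_{s=0}^{t-1}\|\nabla f(x_s)\|^2
\]
then satisfies $V_{t+1}\le(1+\frac1{6T})V_t$. Hence $V_T\le\eu^{1/6}V_0\le\frac65\cdot\frac{\sF}{3}$. Since $\Phi\ge0$, we obtain
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2\le\frac{6\sF}{5\alpha nT}.
\]
Substituting \eqref{eq:step} and using $32^{1/3}<10/3$ proves \eqref{eq:rate}.

The right side of \eqref{eq:rate} is at most $\varepsilon^2$ once $T\ge\max\{5\sL\sF\varepsilon^{-2},p\ell\}$, where $p=8\sL\sA^{1/2}\sF^{3/2}n^{-1/2}\varepsilon^{-3}$. Applying $\log z\le z$ at $z=N/(2p)$ shows that
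\begin{equation}\label{eq:invert}
p\log(cN)\le p\log(2pc)+N/2\qquad\text{for all }p,c,N>0 .
\end{equation}
So for $\ell=\log(8nT/\delta)$ it suffices to take $T=\lceil\max\{5\sL\sF\varepsilon^{-2},\,2p\log(16pn/\delta)\}\rceil$, which is the stated complexity.
\end{proof}

\section{Stopping Criterion and Last-Iterate Guarantee}

The proof of the main theorem is complete. This section shows that the same lemmas also cover the stopping rule of Yu and Li. The outline, namely strict descent by induction followed by a count of the epochs, is theirs.

\subsection{Descent Before Stopping}

Fix $\eta,\varepsilon>0$. The method $\RRsc$ of \cite{YL} runs $\RR$ and returns $x_\tau$, where
\[
\tau:=\inf\{t\ge0:\|g_t\|\le\eta\varepsilon\}.
\]
Its step size is constant on dyadic blocks of epochs. Epoch $t$ lies in block $k(t)=\lfloor\log_2(t+1)\rfloor$, and
\begin{equation}\label{eq:stepsc}
\alpha_t=\min\left\{\frac1{4n\sL},\ \frac{\eta\varepsilon}{8\sqrt{n\sA\sF}\,\sL\,\ell_{k(t)}}\right\},\qquad
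\ell_k=\log\frac{8n2^k}{\delta_k},\qquad
\delta_k=\frac{6\delta}{\pi^2(k+1)^2}.
\end{equation}
For the analysis, we let the iteration continue beyond $\tau$. Let $\mathcal E$ be the event that \eqref{eq:rhobound} holds with $\ell=\ell_{k(t)}$ for every $t\ge0$. Block $k$ has $2^k$ epochs, so by Corollary~\ref{cor:rho} this event fails with probability at most $\sum_k2^k\eu^{1-\ell_k}\le\sum_k\delta_k=\delta$.

\begin{lemma}[strict descent property]\label{lem:strict}
Let Assumption~\ref{ass} hold and use the step sizes \eqref{eq:stepsc}. On $\mathcal E$, we have $\rho_t\le\eta\varepsilon/3$ for every epoch $t\le\tau$, and
\begin{equation}\label{eq:strict}
f(x_{t+1})<f(x_t)-\frac{\alpha_tn}{4}\eta^2\varepsilon^2\qquad\text{for every }t<\tau .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Phi(x_t)\le\sF/3$, as is the case for $t=0$. Then \eqref{eq:rhobound} and \eqref{eq:stepsc} give $\rho_t^2\le\eta^2\varepsilon^2/12$. If $t<\tau$, then $\|g_t\|>\eta\varepsilon$, so \eqref{eq:descent} gives a decrease of at least $\frac{11}{36}\alpha_tn\eta^2\varepsilon^2$. This implies \eqref{eq:strict} and $\Phi(x_{t+1})\le\sF/3$, and both claims follow by induction.
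\end{proof}

\subsection{The Returned Iterate}

\begin{theorem}[last-iterate guarantee]\label{thm:last}
In the setting of Lemma~\ref{lem:strict}, with probability at least $1-\delta$, the time $\tau$ is finite and
\[
n\tau=\tilde{\mathcal O}\bigl(\max\{\sqrt n(\eta\varepsilon)^{-3},\,n(\eta\varepsilon)^{-2}\}\bigr),
\qquad
\|\nabla f(x_\tau)\|\le\tfrac32\eta\varepsilon .
\]
\end{theorem}

\begin{proof}
We work on $\mathcal E$ and put $\Delta=f(x_0)-\bar f$. Let $N$ be any integer with $1\le N\le\tau$. Summing \eqref{eq:strict} gives $\frac14Nn\eta^2\varepsilon^2\min_{t<N}\alpha_t<\Delta$. For $t<N$ we have $k(t)+1\le2^{k(t)}\le N$, and therefore $\ell_{k(t)}\le\log(14nN^3/\delta)\le3\log(3nN/\delta)$. It follows that
\[
N\le\max\bigl\{16\sL\Delta(\eta\varepsilon)^{-2},\ p\log(3nN/\delta)\bigr\},\qquad
p:=96\sL\sqrt{\sA\sF}\,\Delta\,n^{-1/2}(\eta\varepsilon)^{-3}.
\]
By \eqref{eq:invert}, $N\le\max\{16\sL\Delta(\eta\varepsilon)^{-2},\,2p\log(6pn/\delta)\}$. As $N$ was arbitrary, $\tau$ is finite and satisfies the stated bound.

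At time $\tau$, we have $\|g_\tau\|\le\eta\varepsilon$ and $\rho_\tau\le\eta\varepsilon/3$. Thus \eqref{eq:error} gives $\frac56\|\nabla f(x_\tau)\|\le\frac{11}{9}\eta\varepsilon$, that is, $\|\nabla f(x_\tau)\|\le\frac{22}{15}\eta\varepsilon$.
\end{proof}

The control of false negatives in \cite{YL} follows as well. On $\mathcal E$ and for $t\le\tau$, \eqref{eq:error} gives $\|g_t\|\le\frac76\|\nabla f(x_t)\|+\frac29\eta\varepsilon$, so the test is triggered whenever $\|\nabla f(x_t)\|\le\frac23\eta\varepsilon$.

\section{Conclusion and Discussions}

We have derived the high probability guarantees of Yu and Li from the pathwise bound \eqref{eq:pathwise}, Markov's inequality, and one deterministic descent estimate. The lower bounds $\bar f_i$ served only to give $\Phi\ge0$ and $\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le n\sA\Phi(x)$. The proofs therefore also cover the variant mentioned in \cite{YL}, in which this variance bound is assumed directly for some $\sA>0$ and $\sB\ge0$.

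Lemma~\ref{lem:conc} gives an exponential tail, which is all that these theorems require. We have not tried to optimize the power of the logarithm in \eqref{eq:rate}.

\end{document}
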